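# The Exact Cost of Monitoring in Non-Stationary Bandits: Sharp Minimax Constants and Adaptation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are nearly noiseless, dynamic regret comes from monitoring arms that may have improved since they were last pulled. Zhang recently determined the order of this cost for every variation budget. We determine its leading constant throughout the small-budget regime. With $A$ arms, horizon $T$ and variation budget $B\le1$, the minimax expected regret is asymptotic to
$$
\tfrac12B\sqrt{(A-1)T}.
$$
The same value holds for cumulative variance up to $B^2\sqrt T/\operatorname{polylog}T$, a range that is optimal up to the logarithmic factor. Every deterministic policy loses a further factor of at least $\sqrt2$. Two adaptation costs are also exact. Limiting stationary regret to $r$ raises the value to $r/2+B^2(A-1)T/(8r)$, and withholding the horizon doubles it. For growing budgets, the constant multiplying $\sqrt{(A-1)BT}$ is again $1/2$ if arms change one at a time. Simultaneous changes are strictly harder, and the two-arm value is $\sqrt{BT/3}$. The lower bounds use oblivious hidden improvements. They are tight because of a sharp inequality that pays for regret incurred before a detection with the variation observed from that detection onward.

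## 1. Introduction

A noiseless bandit is still difficult if its rewards can move. Checking an inferior arm costs its gap, and postponing the check risks missing an improvement. Zhang [Zha26] showed that balancing these costs gives minimax regret of order
$$
\min\{T,\;A+\sqrt{AT}\min\{B,\sqrt B\}\}.
$$
For $B\le1/4$, the proofs there place the coefficient of $B\sqrt{AT}$ between $1/80$ and $4\sqrt2$. We ask how far these bounds can be improved, and which environments are the hardest. Throughout, $n=A-1$.

**The small-budget constant.** Theorem 3.1 gives the value $\frac12B\sqrt{nT}$ for $B\le1$, including vanishing budgets and low positive noise. One jump of size $B$, made by an arm with gap $B/2$, already forces this regret. Gradual drift, repeated pulses and coordinated movements of many arms add nothing to first order.

**The exact price of adapting.** The tradeoff between stationary regret and regret under change is known up to constants on a disclosed one-improvement family [Zha26, Theorem 5.2]. Theorem 4.1 computes the curve and attains it on *all* deterministic arrays with variation at most $B$. Disclosing the family therefore gives no first-order advantage. Theorem 4.2 shows that an unknown horizon costs a factor of exactly two.

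**Growing budgets.** Repeating a hidden improvement and undoing it is no longer the worst case when $B\to\infty$. The environment saves variation by lowering the new and old leaders together. Theorem 5.1 shows that this raises the constant from $1/2$ to at least $1/\sqrt3$, with equality for two arms.

**Proof roadmap.** Our policy probes periodically with random phases, and slows down as it sees the budget being spent. The difficulty is that a pulse can cause regret and disappear unobserved. Moreover, one unit of max-norm variation can move every arm. Lemma 3.3 handles both effects without losing a constant. Section 3.2 turns it into a policy, which Sections 3.3–5 tune. Appendix A proves the lower bounds.

**Relation to prior work.** The hidden-improvement family and the clipped use of Ito's algorithm [Ito21] come from [Zha26]. Randomly offset schedules, and schedules that equalize the cost of different failure times, come from inspection theory [Der61, Kel74, Dia82]. Section 6 gives the comparison.

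**Scope of the claims.** Asymptotic statements keep $A$ fixed, and powers of $\log T$ are not optimized. We do not determine the constant for a fixed $B>1$. For growing budgets with simultaneous changes and $A\ge3$, our upper and lower constants differ.

## 2. Model and quantities

We use the model of [Zha26]. An oblivious environment fixes reward laws on $[0,1]$ with means $\mu_{t,a}$. Draws are independent across rounds, and the learner sees only the reward of its chosen arm $a_t$. Unmarked norms are maximum norms. With $q_t$ the largest reward variance in round $t$, put
$$
R_T=\sum_{t=1}^T\bigl(\max_a\mu_{t,a}-\mu_{t,a_t}\bigr),\qquad
\Delta=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|,\qquad V_T=\sum_{t=1}^Tq_t .
$$
The class $\mathcal E(A,T;Q,B)$ is defined by $V_T\le Q$ and $\Delta\le B$. Its minimax expected regret, over randomized policies that know $A,T,Q,B$, is $\mathfrak R(A,T;Q,B)$. An environment with $V_T=0$ is a *deterministic array*.

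Limits are taken as $T\to\infty$, and $\sim$ means that the ratio tends to one. Constants in $O(\cdot)$ may depend on $A$ and on other quantities declared fixed. Instantaneous regret is nonnegative, so in upper bounds we may extend an environment by repeating its last mean vector without noise.

## 3. The sharp small-budget boundary

**Theorem 3.1 (Small-budget minimax constant).** *If $\log^2T/\sqrt T\le B\le1$ and $0\le Q\le B^2\sqrt T/\log^{13}T$, then*
$$
\mathfrak R(A,T;Q,B)\sim\tfrac12B\sqrt{nT}.
$$
*Moreover, for all $A,T\ge2$, $B\in(0,1]$ and $Q\ge0$,*
$$
\mathfrak R(A,T;Q,B)\ge X-\sqrt{2AX}-1,\qquad X=\tfrac12B\sqrt{n(T-1)}. \tag{1}
$$
*For deterministic policies, (1) holds with $\sqrt2X$ in place of $X$.*

The variance range cannot be enlarged by more than a polylogarithmic factor. Once $Q/(B^2\sqrt T)\to\infty$, the term $(AQBT)^{1/3}$ in the lower bound of [Zha26, Theorem 4.1] dominates $B\sqrt T$.

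### 3.1 Periodic probes and hidden regret

We first study monitoring on its own. Time consists of cells $j=0,\dots,K$. Fix gaps $g_a\ge0$ and a deterministic array of deviations $f_{j,a}\ge0$ with $f_0=0$. Write
$$
e_j=\max_a(f_{j,a}-g_a)_+,\qquad v(i,j]=\sum_{i<l\le j}\|f_l-f_{l-1}\|.
$$
For a rate $\gamma>0$, give arm $a$ the period $\tau_a=g_a/\gamma$. If $\tau_a\le1$, its probe set $P_a$ contains every cell. Otherwise
$$
P_a=\{\lceil\tau_a(U_a+k)\rceil:k=0,1,\dots\},
$$
where the phases $U_a$ are independent and uniform on $(0,1)$. In this case, $i$ given consecutive cells after cell $0$ contain no probe with probability $(1-i/\tau_a)_+$.

Let $\sigma_a$ be the first cell $j\le K$ in $P_a$ with $f_{j,a}>0$, or $\infty$ if there is none. The *alarm* is $\sigma=\min_a\sigma_a$, and $\bar\sigma=\min\{\sigma,K\}$. Define
$$
G=\gamma\,\mathbb E\sum_{j\le K,\;j<\sigma}e_j,\qquad
\delta=\|f_{\bar\sigma}\|+v(\bar\sigma,K]. \tag{2}
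$$
Thus $G/\gamma$ is the expected regret before the alarm. A learner who watches every arm from $\bar\sigma$ onward can certify variation $\delta$.

Call a set of cells *separated for $a$* if $f_{\cdot,a}$ is positive on the set and vanishes somewhere between any two of its elements.

**Lemma 3.2 (Charging one arm).** *There are random sets $S_a$, each separated for $a$, such that*
$$
\gamma\,\mathbb E\sum_{j\le K,\;j<\sigma}w_j=\mathbb E\sum_{j\in S_a}g_aw_j \tag{3}
$$
*for all fixed weights $w_j\ge0$ that vanish when $f_{j,a}=0$. At most one $S_a$ is nonempty, and $\mathbb P(S_a\ne\varnothing)\le1/2$. If $j\in S_a$, then $g_a>\gamma$ and $\sigma\le j<\sigma_{a'}$ for every $a'\ne a$.*

*Proof.* If $\tau_a\le1$, the left side of (3) is zero, and we take $S_a=\varnothing$. Otherwise draw an independent second schedule for arm $a$, with detection time $\sigma_a'$. Put
$$
\widetilde\sigma_a=\min\{\sigma'_a,\min_{a'\ne a}\sigma_{a'}\},\qquad
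S_a=\{j\in P_a:\ j\le K,\ j<\widetilde\sigma_a,\ f_{j,a}>0\}.
$$
The variable $\widetilde\sigma_a$ has the law of $\sigma$ and is independent of $P_a$. Since $\mathbb P(j\in P_a)=\gamma/g_a$, equation (3) follows.

If $j<j'$ belong to $S_a$, the second schedule has a probe in $[j,j']$. That probe precedes $\sigma'_a$, so the deviation vanishes there. Hence $S_a$ is separated.

Finally, $S_a\ne\varnothing$ forces $\sigma_a<\sigma_{a'}$ for all $a'\ne a$, which can hold for only one arm. It also forces $\sigma_a<\sigma_a'$, which has probability at most $1/2$ by symmetry. ∎

**Lemma 3.3 (Observed variation pays for hidden regret).** *If $v(0,K]\le b$, then*
$$
G\le\frac b8\,\mathbb E[\delta]\le\frac{b^2}8 .
$$

A single permanent jump of size $b$ by an arm with gap $b/2$ approaches equality when periods are long.

*Proof.* Scale $f$, $g$ and $\gamma$ together so that $b=1$. Then $\|f_K\|\le\delta\le1$. For each cell with $e_j>0$, fix a maximizing arm, its *leader*. Call the cell *large* if its leader has deviation greater than $1/2$.

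*Removing a persistent layer.* Suppose a large cell exists, and let $j_0$ be the first cell with $v(0,j_0]>1/2$. No large cell precedes $j_0$. Since $v(j_0,K]<1/2$, the leader of any large cell has positive deviation throughout $[j_0,K]$.

Choose a large cell $j^*$ whose leader $a^*$ has the smallest gap, denoted $g^*$. Let $s-1$ be the last cell in which $a^*$ has zero deviation, so that $s\le j_0$. Put
$$
h=\max_{a:\,g_a\ge g^*}(f_{K,a}-g_a)_+.
$$
If no cell is large, put $g^*=h=0$ and $s=1$. Whenever $h>0$,
$$
g^*+h\le\delta\qquad\text{and}\qquad g^*+h\le v(s-1,K]. \tag{4}
$$
The first bound follows from $g^*+h\le\|f_K\|$. For the second, combine $h\le e_K\le e_{j^*}+v(j^*,K]$ with $g^*+e_{j^*}=f_{j^*,a^*}\le v(s-1,j^*]$.

Now write
$$
e_j\le h\mathbf 1\{j\ge s\}+w_j,\qquad w_j=(e_j-h\mathbf 1\{j\ge s\})_+.
$$
If $h>0$, any probe of $a^*$ from cell $s$ onward raises an alarm. The first term therefore contributes nothing to $G$ when $\tau_{a^*}\le1$, and otherwise at most
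$$
\gamma h\sum_{i\ge1}(1-i/\tau_{a^*})_+\le g^*h/2 .
$$

Assign each positive $w_j$ to the leader of cell $j$, and apply Lemma 3.2 to every arm. Consider the arm $a$, if any, for which $S_a$ is nonempty. Let $j_1<\dots<j_k$ be the cells of $S_a$ that it leads with $w_j>0$, and write $g=g_a$ and $x_i=f_{j_i,a}$. If there is no such arm, take $k=0$. It suffices to prove, for every outcome,
$$
4g^*h+\sum_{i=1}^k8g\,w_{j_i}\le\delta. \tag{5}
$$
Separation and $j_1\ge\sigma$ give
$$
2\sum_{i<l}x_i+x_l\le\|f_\sigma\|+v(\sigma,j_l]\qquad(1\le l\le k). \tag{6}
$$
We also have
$$
8g\,w_{j_i}\le8g(x_i-g)\le2x_i^2\le x_i\qquad\text{if }x_i\le1/2. \tag{7}
$$

*Case 1: some $x_i$ exceeds $1/2$.* That cell is large, so the deviation of $a$ never vanishes again and $i=k$. Also $j_k\ge s$, $g\ge g^*$ and $f_{K,a}\le g+h$. Put $u=2x_k-g-h>0$. By (6) and $v(j_k,K]\ge x_k-g-h$,
$$
2\sum_{i<k}x_i+u\le\delta\le1 .
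$$
The first and last terms of (5) satisfy
$$
4g^*h+8g(x_k-g-h)\le4g(u-g)\le u^2\le u .
$$
Applying (7) to the remaining terms proves (5).

*Case 2: every $x_i$ is at most $1/2$.* If $h=0$, then (6) and (7) suffice. Suppose $h>0$. Let $X^-$ and $X^+$ be the sums of the $x_i$ with $j_i<s$ and $j_i\ge s$, respectively. Put $u=\delta-X^-\le1$.

By (6), $X^+\le u$. We also have $g^*+h\le u$. When $X^-=0$, this is the first part of (4). Otherwise (6) gives $X^-\le\|f_\sigma\|+v(\sigma,s-1]$, and the second part applies. Consequently,
$$
4g^*h\le4h(u-h)\le4h(1-h)u .
$$
If $j_i\ge s$, then $0<x_i-h\le x_i(1-2h)$, so
$$
8g\,w_{j_i}=8g(x_i-h-g)\le2(x_i-h)^2\le(1-2h)^2x_i .
$$
Using (7) for the cells before $s$, the left side of (5) is at most
$$
X^-+\bigl(4h(1-h)+(1-2h)^2\bigr)u=X^-+u=\delta .\qquad∎
$$

### 3.2 An observable monitoring policy

**Static guarantee used below.** We use [Ito21, Theorem 3] in the form recorded in [Zha26, Section 4]. Consider $k\ge2$ arms, $N\ge\max\{k,3\}$ rounds and losses $\xi_{t,a}\in[0,1]$. For every reference sequence $u_t\in[0,1]^k$, which the algorithm does not receive, the expected regret of Ito's algorithm against any fixed arm is
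$$
O\Bigl(k\log N+\sqrt{k\log N\;\mathbb E\Bigl[\sum\nolimits_t(\xi_{t,a_t}-u_{t,a_t})^2+\sum\nolimits_t\|u_{t+1}-u_t\|_1\Bigr]}\Bigr). \tag{8}
$$
It will only choose among nearly tied arms, so its constant does not affect ours.

**Cells and readings.** Put $\theta=1/\log T$ and choose a time scale $H$ with $\theta^{-13}\le H\le\theta^2T$. Set
$$
\ell=2A\lceil\theta H\rceil,\quad K=\lceil\theta^{-2}\rceil,\quad L=K\ell,\quad \eta=\theta^3,\quad \zeta=\frac{\eta}{8K}.
$$
A cell has $\ell$ rounds. One preliminary cell is followed by $M=\lceil T/L\rceil$ blocks of $K$ cells. Within a block, cells are numbered $1,\dots,K$, and the preceding cell is numbered $0$.

Cut each cell into stretches of $2A$ rounds, and independently choose one uniformly as its *slot*. Let $Y_{j,a}$ and $Y'_{j,a}$ be the rewards that arm $a$ would return in rounds $a$ and $A+a$ of slot $j$, projected onto $[0,1]$. To *probe* $a$ is to observe $Y_{j,a}$. To *sweep* is to observe the whole vector $Y'_j$.

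> **Algorithm 1: Random-phase monitoring**
>
> **Input:** $A,T,H$, and a rule selecting a rate $\rho_I$ from $I$ and the earlier reports $d_1,\dots,d_{I-1}$.
>
> In the preliminary cell, pull each arm once and then follow the best observation, interrupting for a sweep. In each block $I$:
>
> 1. Set $m=Y'_0$, $g_a=(\max_{a'}m_{a'}-m_a-4\eta)_+$ and $\gamma=\rho_I\ell$. Draw fresh probe sets as in Section 3.1.
> 2. Define $f_0=0$. For $j\ge1$, define $f_{j,a}=(Y_{j,a}-m_a-\eta)_+$ if $g_a>0$, and $f_{j,a}=(|Y_{j,a}-m_a|-\eta)_+$ if $g_a=0$.
> 3. Make the scheduled probes through cell $\bar\sigma$. Sweep in cells $\bar\sigma,\dots,K$.
> 4. In each cell, let $\widehat m$ be the latest sweep from an earlier cell. Put $z=\max_a\widehat m_a$ and $\mathcal C=\{a:\widehat m_a\ge z-4\eta\}$. Fill unused slot rounds with any arm of $\mathcal C$.
> 5. Outside the slot of each cell, run a fresh copy of Ito's algorithm on $\mathcal C$. Clip its rewards to $[z-8\eta,z+4\eta]$ and convert them affinely to losses in $[0,1]$. If $|\mathcal C|=1$, play that arm.
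> 6. Report $d_I=\bigl(\|Y'_{\bar\sigma}-m\|+\sum_{\bar\sigma<j\le K}\|Y'_j-Y'_{j-1}\|-\eta/2\bigr)_+$.

A slot is *faulty* if $Y_j$ or $Y'_j$ is farther than $\zeta$ from the mean vector in the slot's first round. A block is *clean* if none of its slots $0,\dots,K$ is faulty. Let $\Delta_I$ be the mean variation between the first rounds of slots $0$ and $K$. Then $\sum_I\Delta_I\le\Delta$.

Condition on all slot positions, all potential readings and the phases of earlier blocks. This fixes $\rho_I$, $g$, $f$ and cleanliness, while the current phases remain independent and uniform. Let $G_I$ be the quantity (2) under this conditioning.

**Proposition 3.4 (Reduction to monitoring).** *Suppose $\rho_IH$ always lies between two fixed positive constants. In every clean block,*
$$
v(0,K]\le\Delta_I,\qquad \delta\le d_I\le\Delta_I. \tag{9}
$$
*The expected number of faulty slots is $O(\theta^{-11}(\Delta+V_T)/H)$. Furthermore,*
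$$
\mathbb E R_T\le\mathbb E\sum_{I}\Bigl(n\rho_IL+\frac{G_I\mathbf 1\{I\text{ clean}\}}{\rho_I}\Bigr)
+O\Bigl(\frac{\theta T}H+\theta H\bigl(\Delta+\mathbf 1\{V_T>0\}\bigr)+\theta^{-12}V_T\Bigr). \tag{10}
$$
*These statements require only the means, and not the rewards, to lie in $[0,1]$.*

*Proof.* The vector $f_j$ is a $1$-Lipschitz function of $Y_j$, and $\|f_j\|\le(\|Y_j-m\|-\eta)_+$. Whenever $f_i\ne0$, it follows that
$$
\|f_i\|+v(i,K]\le\|Y_i-m\|+\sum_{i<j\le K}\|Y_j-Y_{j-1}\|-\eta .
$$
In a clean block, replacing the readings by slot means, or replacing $Y$ by $Y'$, changes the right side by at most $4K\zeta=\eta/2$. Taking the first such $i$ gives $v(0,K]\le\Delta_I$. Taking $i=\bar\sigma$ gives $\delta\le d_I$; if $f_{\bar\sigma}=0$, there was no alarm and $\delta=0$. Replacing readings by slot means in Step 6 gives $d_I\le\Delta_I$.

*Faults and initialization.* By Chebyshev's inequality, a given stretch with mean variation $D$ and total variance $W$ is faulty with probability at most $2D/\zeta+4W/\zeta^2$. Each stretch is selected with probability $2A/\ell$, which gives the stated count. A fault affects at most two blocks. Unclean blocks therefore cost $O(\theta^{-12}(\Delta+V_T))$ in expectation. The preliminary cell costs at most $\ell$, and it costs $O(1+\ell\Delta)$ when $V_T=0$.

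*Slots in clean blocks.* Let $D_I$ be the variation over the whole of cells $0,\dots,K$, so that $\sum_ID_I\le2\Delta$. A probe of $a$ costs at most $g_a+O(\eta+D_I)$, and a pull from $\mathcal C$ costs $O(\eta+D_I)$. At most $n$ gaps are positive. The expected sum of $g_a$ over all scheduled probes is thus at most $nK\gamma=n\rho_IL$.

Without an alarm, the block has one sweep. An alarm implies $D_I\ge\eta/2$, so further sweeps cost $O(KD_I/\eta)$. Apart from the terms $n\rho_IL$, slots in clean blocks cost
$$
O(\eta T/\ell+T/L+K\Delta/\eta).
$$

*Other rounds in clean blocks.* The alarm cell, if there is one, costs $O(\ell D_I)$. For any other cell $j$, let $D_j'$ be the variation over cells $j-1$ and $j$. Put $\bar e_j=e_j\mathbf 1\{j<\sigma\}$. Throughout cell $j$,
$$
|\mu_{t,a}-\widehat m_a|\le2\eta+D'_j\quad(a\in\mathcal C),\qquad
\mu_{t,a}\le z-2\eta+\bar e_j+D'_j\quad(a\notin\mathcal C). \tag{11}
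$$
For $j>\sigma$, this follows from the preceding sweep. For $j<\sigma$, arms of $\mathcal C$ have zero gap, are probed in every cell, and have $f_{j,a}=0$. Every other arm has $Y_{j,a}\le z-3\eta+f_{j,a}-g_a$.

By (11), restricting play to $\mathcal C$ costs at most $\ell(\bar e_j+2D'_j)$. The terms $\ell\bar e_j$ of the block sum to $G_I/\rho_I$ in conditional expectation.

It remains to bound the regret against the best arm of $\mathcal C$ in each round. If $D_j'>\eta$, it is at most $10\ell D'_j$ by (11). Otherwise the following event holds: all means of $\mathcal C$ stay in $[z-7\eta,z+3\eta]$ during the cell. This range event is determined before the cell begins. Since the regret is nonnegative, we may bound it on this event alone, without conditioning on cleanliness or the alarm.

On the range event, every such mean is at least $\eta$ inside the clipping interval. Clipping does not increase squared distance to the mean, and it changes the expectation by at most $q_t/\eta$. As in [Zha26, Lemma 4.3], apply (8) with the rescaled original means as reference. With $Q_j$ the sum of $q_t$ over the cell, the expected regret is
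$$
O\Bigl(\eta\log T+\sqrt{(Q_j+\eta D'_j)\log T}+\frac{Q_j}\eta+\ell D_j'\Bigr)
=O\Bigl(\eta\log T+\frac{Q_j}\eta+\ell D'_j\Bigr).
$$
Here $\ell D_j'$ accounts for passing from a fixed comparator to the best arm in each round.

Over all cells, the $D'_j$ sum to at most $2\Delta$ and the $Q_j$ to at most $V_T$. Adding the contributions and using $\theta^{-13}\le H\le\theta^2T$ gives (10). ∎

### 3.3 Completing the upper bound

**Proposition 3.5 (Tracking the remaining budget).** *Fix $B\in(0,1]$ and $\varepsilon>0$. Suppose $(1+\varepsilon)\sqrt{nT}/2\le y\le\theta^2T$ and $Q\le\theta^{13}y$. One policy has expected regret at most*
$$
(1+\varepsilon+o(1))By
$$
*on $\mathcal E(A,T;Q,B)$, and at most $(1+\varepsilon+o(1))B\,\psi(y)$ on constant deterministic arrays, where $\psi(y)=y-\sqrt{y^2-nT/4}$.*

*Proof.* Run Algorithm 1 with $H=y$ and
$$
y_I=\sqrt{y^2-\frac{n(I-1)L}4},\qquad
b_I=\max\Bigl\{\varepsilon B,\,(1+\varepsilon)B-\sum_{I'<I}d_{I'}\Bigr\},\qquad
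\rho_I=\frac{b_I}{8y_I}.
$$
Since $ML\sim T$, every $y_I$ with $I\le M+1$ has order $y$, so Proposition 3.4 applies. Also
$$
n\rho_IL\le b_I\,\frac{nL/4}{y_I+y_{I+1}}=b_I(y_I-y_{I+1}). \tag{12}
$$

In clean blocks, $G_I\le\Delta_I^2/8$. The main sum in (10) is therefore always $O(y)$. The probability of any fault is $o(1)$, so that event contributes $o(y)$.

Now condition on slot positions and readings with no fault. By (9), $b_{I+1}=b_I-d_I$ and $b_I\ge\Delta_I$. Lemma 3.3, applied with $b=b_I$, bounds $G_I/\rho_I$ by the conditional expectation of $y_Id_I$. The resulting sum telescopes:
$$
\sum_I\bigl(b_I(y_I-y_{I+1})+y_Id_I\bigr)
=b_1y_1-b_{M+1}y_{M+1}+\sum_I(y_I-y_{I+1})d_I
\le(1+\varepsilon)By+O(L/y).
$$
Both $L/y$ and the error in (10) are $o(y)$.

On a constant deterministic array, $G_I=d_I=0$. By (10) and (12), the regret is at most $b_1(y-y_{M+1})+O(\theta T/y)$. Since $y-y_{M+1}\sim\psi(y)\ge nT/(8y)$, the second claim follows. ∎

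*Proof of the upper bound in Theorem 3.1.* For fixed $B$, take $y=(1+\varepsilon)\sqrt{nT}/2$ and then let $\varepsilon\downarrow0$.

When $B$ varies with $T$, first apply [Zha26, Lemma 4.2] with width parameter $B$ and failure probability $T^{-4}$. It provides a calibration phase and an event of probability at least $1-T^{-4}$, determined by the calibration history. On this event, the phase costs $O(\log T+\sqrt{Q\log T})=o(B\sqrt T)$. If the phase ends before the horizon, it retains every future optimal arm and returns an interval of length $16B$ containing all future means of retained arms.

Map this interval affinely onto $[0,1]$. The remaining problem has variation at most $1/16$ and total variance at most $Q/(16B)^2$. The fixed-budget result applies because Proposition 3.4 does not require bounded rewards. Undoing the scaling gives $(\frac12+o(1))B\sqrt{nT}$, and calibration failure adds at most $T^{-3}$. ∎

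## 4. Adaptation on the full deterministic class

Fix $B\in(0,1]$ and write $r_*=\frac12B\sqrt{nT}$. Let $\mathfrak F_B(r)$ be the minimax regret on $\mathcal E(A,T;0,B)$ among policies whose expected regret is at most $r$ on every constant deterministic array.

**Theorem 4.1 (Exact stationary-to-change frontier).** *For $\log^3T\le r\le r_*$,*
$$
\mathfrak F_B(r)\sim F(r):=\frac r2+\frac{B^2nT}{8r}.
$$
*The constrained value on the disclosed one-change family of [Zha26, Section 5], with gap $g=B/2$, has the same asymptotic value.*

*Proof.* Appendix A.2 proves the lower bound on the disclosed family, which is contained in the full class.

For the upper bound, take $y=(1+2\varepsilon)F(r)/B$ in Proposition 3.5. This is admissible because $F(r)\ge r_*$ and $F(r)=O(T/r)$. Direct calculation gives $\psi(F(r)/B)=r/B$. Also $\psi(cy)\le\psi(y)/c$ for $c\ge1$. The stationary regret is therefore at most
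$$
\frac{1+\varepsilon+o(1)}{1+2\varepsilon}\,r\le r
$$
for large $T$. The worst-case regret is at most $(1+O(\varepsilon)+o(1))F(r)$. Let $\varepsilon\downarrow0$. ∎

Theorem 3.1 shows that allowances above $r_*$ give no further first-order gain.

**Theorem 4.2 (An unknown horizon costs a factor of two).** *Let $\pi$ range over policies that know $A$ and $B$ but not $T$. Let $\mu$ range over infinite deterministic arrays with total variation at most $B$. Then*
$$
\inf_\pi\;\limsup_{T\to\infty}\;\sup_\mu\frac{\mathbb ER_T}{\sqrt T}=B\sqrt n .
$$

*Proof.* The lower bound is in Appendix A.3. For the upper bound, put $t_k=\lceil(1+\varepsilon)^k\rceil$. On $(t_k,t_{k+1}]$, run a fresh copy of Algorithm 1 with $H=\sqrt{t_k}$ and the constant rate $\rho=B/(4\sqrt{nt_k})$. Play arbitrarily in the finitely many epochs where $H$ is inadmissible.

Sum (10) through the epoch containing $T$. The probing terms total at most $(\frac12+O(\varepsilon))B\sqrt{nT}$. By Lemma 3.3 and (9), the hidden terms total at most
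$$
\frac{4\sqrt{nT}}B\sum_I\frac{\Delta_I^2}8\le\frac12B\sqrt{nT}.
$$
The errors sum to $\sum_ko(\sqrt{t_k})=o(\sqrt T)$. Let $\varepsilon\downarrow0$. ∎

## 5. Minimax constants with a growing budget

**Theorem 5.1 (Simultaneous changes are strictly harder).** *Suppose $B\to\infty$, $B\le T/\log^{26}T$ and $Q\le\sqrt{BT}/\log^{13}T$.*

1. *On the subclass where at most one mean changes per round, the minimax regret is asymptotic to $\frac12\sqrt{nBT}$.*
2. *Without that restriction, $\mathfrak R(2,T;Q,B)\sim\sqrt{BT/3}$.*
3. *For every $A\ge2$,*
$$
\max\Bigl\{\frac1{\sqrt3},\,(2-\sqrt2)\sqrt{\frac{A-2}{A-1}}\Bigr\}-o(1)
\le\frac{\mathfrak R(A,T;Q,B)}{\sqrt{nBT}}\le2(\sqrt2-1)+o(1).
$$

The second lower bound in part 3 exceeds $1/\sqrt3$ when $A\ge36$. Exact proportionality to $\sqrt{A-1}$, which holds for small budgets, therefore fails for growing budgets.

*Proof.* Appendix A.4 gives the lower bounds. For the upper bounds, use $H=\sqrt{T/B}$, so that the error in (10) is $o(\sqrt{BT})$. We show that
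$$
\sum_{I\text{ clean}}G_I\le(\kappa+o(1))B,
$$
with $\kappa=1/16$, $1/12$ and $3-2\sqrt2$ in the three parts. The constant rate $\rho=\sqrt{\kappa B/(nT)}$ then gives regret at most $(2\sqrt\kappa+o(1))\sqrt{nBT}$, as required.

In a clean block, apply Lemma 3.2 to each arm with weights $(f_{j,a}-g_a)_+$. This gives
$$
G_I\le\sum_a\mathbb E\sum_{i=1}^kg_a(x_i-g_a),
$$
where $x_1,\dots,x_k$ are the deviations exceeding $g_a$ on $S_a$, in time order. Here $\gamma<g_a<x_i\le1$, and $\gamma$ has order $\theta$. An error of $O(\eta)$ is thus $o(x_i)$ uniformly.

By separation, the mean of $a$ rises by at least $x_i-2\zeta$ on an interval ending at the $i$th selected slot. For $i<k$, it then falls by at least that amount. All these rise and fall intervals are disjoint.

*Part 1.* Use $g_a(x_i-g_a)\le x_i/4$ and $\mathbb P(S_a\ne\varnothing)\le1/2$. Then $G_I$ is at most $1/8+o(1)$ times the total upward variation of all arms between slots $0$ and $K$. When arms change one at a time, their total upward variation over the horizon is at most $(B+A)/2$. This gives $\kappa=1/16$.

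For the remaining parts, let $\phi:[0,1]^A\to[0,1]$ be $1$-Lipschitz. Assign round $t$ the *charge*
$$
\|\mu_t-\mu_{t-1}\|+\phi(\mu_t)-\phi(\mu_{t-1}).
$$
Charges are nonnegative and sum to at most $B+1$.

*Part 2.* Let $\phi$ be the average of the two coordinates. Only one arm can have a positive gap. The other is probed in every cell, so its readings stay within $\eta$ of its value in $m$ through the last cell of $S_a$. Each rise interval therefore has charge at least $\frac32x_i-O(\eta)$. The estimates from part 1 now give $\kappa=\frac12\cdot\frac14\cdot\frac23=\frac1{12}$.

*Part 3.* Let $\phi$ be the largest coordinate. From slot $0$ to the last selected slot, $\phi$ increases by at least $x_k-g_a-O(\eta)$. The charge of that interval is at least
$$
2\sum_{i<k}x_i+(2x_k-g_a)-O(k\eta).
$$
For $g,h\ge0$, we have $(g+h)(g+2h)\ge(3+2\sqrt2)gh$. Since $x_i\le1$, this implies
$$
g_a(x_i-g_a)\le(3-2\sqrt2)(2x_i-g_a).
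$$
At most one $S_a$ is nonempty, so $\kappa=3-2\sqrt2$ suffices. ∎

## 6. Related work

**Variation budgets and noiseless rewards.** The variation-budget model is due to Besbes, Gur and Zeevi [BGZ14]. Wei, Hong and Lu [WHL16] separated reward variance from drift and identified a monitoring cost that survives without noise. Karnin and Anava [KA16] treated noiseless rewards with unknown variation. Qian and Wei [QW26] obtained simultaneous static and switching guarantees for deterministic losses. These results, and the all-budget characterization of [Zha26], concern orders of growth and leave the leading constants open.

**Exploration–detection tradeoffs.** The inverse relation between stationary regret and detection delay appears in [GM11]. Our delay calculation is that of [Zha26, Lemma A.1]. We apply it on windows defined by the policy's expected baseline regret and retain the regret paid before each window. This produces both terms of $F(r)$ with their correct coefficients.

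**Inspection schedules.** Derman [Der61] and Keller [Kel74] studied minimax schedules that trade inspection cost against the delay in finding a failure. Diamond [Dia82] solved a randomized inspection game using a one-parameter family of schedules. Cohen et al. [CHK+14] studied probe scheduling for many components. Our random offsets and time-dependent rates follow this literature. With one challenger, a known gap and one permanent improvement of known size, our fixed-horizon problem is essentially such an inspection problem. The additional work here is to control unknown gaps, transient changes and simultaneous movements under one variation budget.

**Unknown horizons.** Harvey, Liaw, Perkins and Randhawa [HLPR20] found the exact anytime constant for prediction with two experts. Theorem 4.2 answers the corresponding asymptotic question for noiseless bandits with a small variation budget, for every fixed number of arms.

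## 7. Conclusion

For small variation budgets and low noise, the regret bounds of [Zha26] can be improved to $\frac12B\sqrt{(A-1)T}$ and, to first order, no further. One hidden improvement determines this value, the stationary-to-change frontier and the price of an unknown horizon. For growing budgets, coordinated resets create harder instances, and we have determined their exact effect for two arms. The constants for fixed $B>1$, and for unrestricted growing budgets with at least three arms, remain open.

## Appendix A. Oblivious lower bounds

All instances below are deterministic arrays chosen before interaction. They satisfy every variance budget.

### A.1 Delay within a window

**Lemma A.1.** *Suppose a baseline is constant on a window of $w$ rounds. Fix a set of challengers, and let $N$ be their average expected number of baseline pulls in the window. Raise a uniformly chosen challenger, from a uniformly chosen round of the window onward, to $h$ above the best baseline reward. The expected regret in the window is at least*
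$$
h\Bigl(\frac{w}{2(N+1)}-1\Bigr).
$$
*For a deterministic policy, some challenger and round give at least $h\bigl(w/(N+1)-1\bigr)$.*

*Proof.* Fix the policy's random seed. If challenger $a$ is pulled $N_a$ times on the baseline, the other rounds form $N_a+1$ possibly empty stretches. Their lengths $l_i$ satisfy $\sum_i(l_i+1)=w+1$.

After a change, the policy follows its baseline trajectory until its next pull of $a$. Each intervening round costs at least $h$. By Cauchy–Schwarz, the number of these rounds, summed over change times, is
$$
\sum_i\frac{l_i(l_i+1)}2\ge\frac{(w+1)^2}{2(N_a+1)}-\frac{w+1}2\ge\frac{w^2}{2(N_a+1)}-w .
$$
Divide by $w$ and apply Jensen's inequality over the seed and the challenger. For a deterministic policy, choose a challenger with $N_a\le N$ and the start of its longest stretch. ∎

### A.2 A known horizon

Put $g=B/2$. In the disclosed family of [Zha26], the baseline has reward $1/2$ on arm $1$ and $1/2-g$ on the other arms. An alternative raises one challenger permanently to $1/2+g$ in some round after the first. Its variation is $B$.

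For a given policy, let $r_0(t)$ be its expected baseline regret through round $t$. Let $r_1(t)$ be its largest expected regret through round $t$ over the alternatives. For $\lambda>0$, define the nonrandom windows
$$
W_k=\{t\ge2:\ k\lambda\le r_0(t-1)<(k+1)\lambda\},\qquad k=0,1,\dots
$$
Take a nonempty initial segment of $W_k$, of length $w$ and ending at $t$. Its baseline regret is at most $\lambda+g$, so $N+1\le(\lambda+A)/(ng)$. An alternative that changes within this segment has already incurred expected regret at least $k\lambda$ before it. Lemma A.1, with $h=g$, gives
$$
ng^2w\le2(\lambda+A)\bigl(r_1(t)+1-k\lambda\bigr). \tag{13}
$$

**Proposition A.2 (Finite-horizon tradeoff).** *Suppose $r>0$ and $r_0(T)\le r$. Put $c=r_1(T)+1$ and $u=\min\{r,c\}$. Then*
$$
ng^2(T-1)\le\bigl(1+\sqrt{2A/u}\bigr)^2(2cu-u^2). \tag{14}
$$
*For deterministic policies, the left side may be doubled.*

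*Proof.* The windows with $k\le r/\lambda$ cover rounds $2,\dots,T$. Moreover,
$$
\sum_{0\le k\le r/\lambda}\lambda(c-k\lambda)_+\le\lambda c+\int_0^r(c-x)_+\,dx=\lambda c+cu-\frac{u^2}2 .
$$
Sum (13) and use $2cu-u^2\ge cu$ to obtain
$$
ng^2(T-1)\le(1+A/\lambda)(1+2\lambda/u)(2cu-u^2).
$$
Choose $\lambda=\sqrt{Au/2}$. For deterministic policies, use the second part of Lemma A.1. ∎

*Lower bound in Theorem 3.1.* Take $r$ large enough that $u=c$. Then (14) reads $X\le c+\sqrt{2Ac}$. Hence $c\ge X-\sqrt{2AX}$, which proves (1). For deterministic policies, the same argument applies to $\sqrt2X$. ∎

*Lower bound in Theorem 4.1.* If $c\ge r$, then $u=r\to\infty$, and (14) gives
$$
c\ge\frac r2+(1-o(1))\frac{ng^2T}{2r}=(1-o(1))F(r).
$$
If $c<r$, the preceding unconstrained bound gives $(1-o(1))r_*\le c<r\le r_*$. In this case $c\sim r_*\sim F(r)$. ∎

### A.3 An unknown horizon

*Lower bound in Theorem 4.2.* Suppose one policy satisfies $r_1(t)\le C\sqrt t+O(1)$, and fix $\lambda\ge1$. By (13), every $W_k$ is finite, so $r_0(t)\to\infty$. Its increments are at most $g<\lambda$, so every $W_k$ is also nonempty.

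Let $T_k$ be the last round of $W_k$. Summing (13) gives
$$
ng^2T_k\le2(\lambda+A)\sum_{i=0}^k\bigl(C\sqrt{T_i}-i\lambda\bigr)+O(k).
$$
In particular $T_k=O(k\sqrt{T_k})$, so $\beta=\limsup_k\sqrt{T_k}/(k\lambda)$ is finite. Divide by $k^2\lambda^2$ and take upper limits:
$$
ng^2\beta^2\le(1+A/\lambda)(C\beta-1).
$$
Thus $\beta>0$, and
$$
C\ge\frac1\beta+\frac{ng^2\beta}{1+A/\lambda}\ge\frac{2g\sqrt n}{\sqrt{1+A/\lambda}} .
$$
Letting $\lambda\to\infty$ gives $C\ge B\sqrt n$. ∎

### A.4 Repeated improvements with coordinated resets

A *cycle* starts from a reward vector with $n'$ challengers at gap $g$. It raises any one of them to $h$ above the leader. One later change resets the vector to a permutation of the original. Its *cost* $c$ is the total variation of these two changes.

**Lemma A.3.** *If $B\to\infty$ and $T/B\to\infty$, repetitions of a fixed cycle force regret at least $(1-o(1))\sqrt{2n'ghBT/c}$.*

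*Proof.* Use windows of $w=\lceil(T/B)^{3/4}\rceil$ rounds, each preceded by one round reserved for resets. In each window, independently plant an improvement with probability $p=(1-\varepsilon)Bw/(cT)$, choosing the challenger and the round uniformly. Stop planting after $\lfloor B/c\rfloor$ cycles. Every resulting array satisfies the budget. By Chebyshev's inequality, planting stops with probability $o(1)$.

Condition on the environment before a window in which planting has not stopped. Let $N$ be the average expected number of pulls per challenger if nothing is planted there. By Lemma A.1, the expected regret in the window is at least
$$
(1-p)n'gN+ph\Bigl(\frac w{2(N+1)}-1\Bigr)\ge\sqrt{2p(1-p)n'ghw}-A .
$$
Here $p\to0$ and $pw\to\infty$. Sum over the $(1-o(1))T/w$ windows and let $\varepsilon\downarrow0$. The average over this oblivious distribution bounds the worst case from below. ∎

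*Lower bounds in Theorem 5.1.* In each cycle below, an arm with reward zero is raised to one.

1. Start from $(\frac12,0,\dots,0)$ and reset by returning the improved arm to zero. Only one mean changes at a time. Here $g=h=\frac12$ and $c=2$, giving $\frac12\sqrt{nBT}$.
2. Start from the same vector. Reset by lowering the improved arm to $\frac12$ and the former leader to zero in the same round. Now $c=\frac32$, giving $\sqrt{nBT/3}$.
3. For $A\ge3$, put $g=2-\sqrt2$ and $h=\sqrt2-1$, and start from $(g,g-h,0,\dots,0)$. Reset the three positive rewards by $(1,g,g-h)\mapsto(g,g-h,0)$. Since $0<g-h<h$, the cost is $c=1+h=\sqrt2$. With $n'=A-2$, this gives $(2-\sqrt2)\sqrt{(A-2)BT}$. ∎
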